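\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{Sharp Rates in a Non-Commutative Central Limit Theorem under a
Martingale-Type Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semicircle limit is obtained for sums of self-adjoint variables in a tracial
probability space, assuming second moments, Lindeberg's condition, and two
identities that relate each summand to the sum of its predecessors. For bounded
operators these identities follow from Kargin's Condition A. We also find the
rate of convergence. Among $N$ summands of unit variance that satisfy the
identities and have $L^q$ norms at most a fixed $K\ge7$, the worst Kolmogorov
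distance has exact order $N^{-1/2+1/q}$ if $2<q<\infty$, and $N^{-1/2}\log N$ if
$q=\infty$.
\end{abstract}

\section{Introduction}

Voiculescu's Central Limit Theorem (CLT) says that normalized sums of free
random variables approach the semicircle law \cite{V}. The speed of convergence
is now well understood. For identically distributed summands the optimal rate is
$N^{-1/2}$ (\cite{K2}, \cite{CG}). For general free summands, after progress in
\cite{CG} and \cite{Ne}, Maejima and Sakuma \cite{MS} bounded the Kolmogorov
distance by a constant times the Lyapunov fraction.

Less is known without freeness. Kargin \cite{K} proved the CLT under three
families of moment identities, called Condition A. His theorem requires uniform
bounds on the moments of all orders and gives no rate for the distribution
functions.

In this paper we improve his theorem in three ways. First, the moment assumption
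is replaced by Lindeberg's condition. Second, Condition A is replaced by a
Condition B that involves only a summand and the sum of the earlier ones, and
that needs to hold only approximately. Third, we bound the Kolmogorov distance
and show that the rates are optimal under Condition B. In the setting of
\cite{K} (bounded operators, uniformly bounded moments, linearly growing
variance) the rate is $O(N^{-1/2+\delta})$ for every $\delta>0$. The exponent
$1/2$ cannot be improved even for free variables.

The closest earlier quantitative result is due to Austern \cite{A}. Her theory
of free mixing covers identically distributed variables with a third moment that
satisfy Kargin's identities with respect to both earlier and later variables. It
bounds the error in the Cauchy transform by $O(N^{-1/2}(\im z)^{-4})$, which
after smoothing corresponds to the rate $N^{-1/8}$. For these variables we get
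$N^{-1/6}$, and we get $N^{-1/2}\log N$ if they are bounded. On the other hand,
Austern's mixing conditions and the dependency graphs of D\'{\i}az and Jaramillo
\cite{DJ} allow strong short-range dependence, which we do not treat. For free
summands the bound of \cite{MS} remains better than ours.

Our results are analogues of classical theorems on martingales. The exponent of
the Lyapunov fraction in our bound is the one found by Heyde and Brown \cite{HB}
and Haeusler \cite{H}. For constant conditional variances, Bolthausen \cite{Bo}
found the exact rates $N^{-1/2}\log N$ for bounded differences and $N^{-1/4}$
for bounded third moments. The first of these rates reappears here, but the
second is replaced by $N^{-1/6}$. We borrow two ideas from \cite{Bo}. One is to
use the variance of the remaining summands for smoothing. The other is to obtain
lower bounds by skewing a summand when the partial sum is near zero. The use of
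resolvents in the Lindeberg method follows \cite{Ch}, \cite{A} and \cite{BM}.

Section 2 gives the definitions and states the results. Section 3 constructs the
example that proves optimality. The main theorem is proved in Section 4, which
does not depend on Section 3. Section 5 contains some remarks.

\section{Background and Main Theorem}

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state
$E$. Our random variables are self-adjoint elements of $L^2(\mathcal A,E)$, so
they may be unbounded. We write $\|X\|_q=(E|X|^q)^{1/q}$, and $\|X\|_\infty$ is
the operator norm. The spectral measure of $X$ is $\mu_X$. The centered
semicircle law of variance $t$ is $\gamma_t$, and $\gamma=\gamma_1$. The
Kolmogorov distance is $d(\mu,\nu)=\sup_x|F_\mu(x)-F_\nu(x)|$, where $F_\mu$ is
the distribution function. The letter $C$ denotes absolute constants, which may
change from line to line.

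Recall from \cite{K} that zero-mean variables $X_1,X_2,\dots$ satisfy
\emph{Condition A} if, for every $k$:
\begin{enumerate}
\item $E(X_ka)=0$ for all polynomials $a$ in the variables $X_i$, $i\ne k$;
\item $E(X_k^2a)=E(X_k^2)E(a)$ for all polynomials $a$ in $X_1,\dots,X_{k-1}$;
\item $E(X_kaX_ka')=E(X_k^2)E(a)E(a')$ for all polynomials $a,a'$ in
$X_1,\dots,X_{k-1}$.
\end{enumerate}

Put $S_0=0$, $S_k=X_1+\dots+X_k$ and $\sigma_k^2=E(X_k^2)$. Summands equal to
zero are discarded. Define
\begin{align*}
\alpha_k&=\sup_f\big|E\big(X_kf(S_{k-1})\big)\big|,\\
\beta_k&=\sup_{f,g}\big|E\big(X_kf(S_{k-1})X_kg(S_{k-1})\big)
-\sigma_k^2\,Ef(S_{k-1})\,Eg(S_{k-1})\big|,
\end{align*}
where $f$ and $g$ range over continuous complex functions bounded by $1$. We say
that the sequence satisfies \emph{Condition B} if $\alpha_k=\beta_k=0$ for all
$k$. This condition is unchanged when all variables are multiplied by the same
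positive constant. Related identities in continuous time appear in the
characterization of free Brownian motion in \cite{BCG}.

\begin{proposition}\label{AB}
For bounded operators, Condition A implies Condition B. The same holds for
unbounded variables with moments of all orders, provided that polynomials are
dense in every $L^2(\mu_{S_k})$.
\end{proposition}

\textbf{Proof:} Let $S=S_{k-1}$. Condition A gives the two required identities
for polynomials $f$ and $g$. In particular, $\|X_kf(S)\|_2=\sigma_k\|f(S)\|_2$
for polynomials. Let polynomials $f_j$ converge to a bounded function $f$ in
$L^2(\mu_S)$. Then $X_kf_j(S)$ is a Cauchy sequence in $L^2$, and it converges
to $X_kf(S)$ in $L^1$. Hence it converges to $X_kf(S)$ in $L^2$, and both
identities pass to the limit. QED.

For variables $X_1,\dots,X_N$, we measure the failure of Condition B by
\[
\mathcal E=\Big(\sum_k\alpha_k\Big)^{1/2}+\Big(\sum_k\beta_k\Big)^{1/3}.
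\]
We measure their size by $\ell_k(u)=E(X_k^2\mathbf 1_{\{|X_k|>u\}})$ and by
\[
\ell(u)=\sum_k\ell_k(u),\qquad L_q=\sum_kE|X_k|^q,\qquad
M_q=\max_k\frac{E|X_k|^q}{\sigma_k^2}.
\]

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let
$X_1,\dots,X_N$ be self-adjoint elements of $L^2(\mathcal A,E)$ with
$\sigma_1^2+\dots+\sigma_N^2=1$. Then, for $0<\varepsilon\le1$ and $2<q<\infty$,
\begin{align}
d(\mu_{S_N},\gamma)&\le C\big(\varepsilon\log(e/\varepsilon)
+\ell(\varepsilon)^{1/3}+\mathcal E\big),\label{a}\\
d(\mu_{S_N},\gamma)&\le C\big(qL_q^{1/(q+1)}+\mathcal E\big),\label{b}\\
d(\mu_{S_N},\gamma)&\le C\big(qM_q^{1/q}+\mathcal E\big).\label{c}
\end{align}
\end{theorem}

The two parts of the next corollary follow directly from (\ref{a}) and
(\ref{b}).

\begin{corollary}
(i) Suppose that along the rows of a triangular array, normalized as in Theorem
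\ref{main}, we have $\mathcal E\to0$ and $\ell(\varepsilon)\to0$ for every
$\varepsilon>0$. Then the spectral measures of the row sums converge to
$\gamma$.

(ii) Let $\xi_1,\xi_2,\dots$ satisfy Condition B, and put
$B_N^2=\sum_{i\le N}E\xi_i^2$. Suppose that $\liminf B_N^2/N>0$ and that
$\sup_iE|\xi_i|^q<\infty$ for some $q>2$. Then the spectral measure of
$(\xi_1+\dots+\xi_N)/B_N$ is at distance $O(N^{-(q-2)/(2q+2)})$ from $\gamma$.
If the moment bound holds for every $q$, the distance is $O(N^{-1/2+\delta})$
for every $\delta>0$.
\end{corollary}

By Proposition \ref{AB}, part (ii) contains the main theorem of \cite{K}. Here
we read the variables of that theorem as bounded operators, and we take the
limit of $B_N^2/N$ to be positive, as its proof does.

The second theorem says that the rates are sharp. Let $\Delta_N(q,K)$ be the
supremum of the distance between $\gamma$ and the spectral measure of
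$(\xi_1+\dots+\xi_N)/\sqrt N$. The supremum is over all spaces and all
$\xi_1,\dots,\xi_N$ that satisfy Condition B, $E\xi_k^2=1$ and
$\|\xi_k\|_q\le K$.

\begin{theorem}\label{sharp}
Fix $K\ge7$ and $2<q<\infty$. As $N\to\infty$,
\[
\Delta_N(q,K)\asymp N^{-1/2+1/q},\qquad
\Delta_N(\infty,K)\asymp N^{-1/2}\log N,
\]
with constants that depend only on $q$ and $K$. In addition, there is a
triangular array, normalized as in Theorem \ref{main} and satisfying Condition
B, for which $L_q\to0$ and $d(\mu_{S_N},\gamma)\ge c_qL_q^{1/(q+1)}$ for large
$N$, where $c_q>0$.
\end{theorem}

Both proofs use the logarithmic potential. For a probability measure $\mu$ with
finite variance and $z=x+iy$ with $y>0$, put
\[
U_\mu(z)=\int\log(z-\lambda)\,d\mu(\lambda),\qquad G_\mu=U_\mu',\qquad
\Theta_\mu=\im U_\mu,\qquad \rho_\mu=-\im G_\mu .
\]
The logarithm is principal, so $0<\Theta_\mu<\pi$. We write $U_X$ for
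$U_{\mu_X}$, and similarly for the other functions. Integration by parts gives
\begin{equation}\label{poisson}
\Theta_\mu(z)-\Theta_\nu(z)=\int\big(F_\nu(\lambda)-F_\mu(\lambda)\big)
\frac{y\,d\lambda}{(x-\lambda)^2+y^2},
\end{equation}
and also
\begin{equation}\label{easy}
|\Theta_\mu(z)-\Theta_\nu(z)|\le\pi d(\mu,\nu),\qquad
|G_\mu(z)-G_\nu(z)|\le\pi d(\mu,\nu)/y.
\end{equation}
Recall that $|G_\gamma|\le1$. The next proposition takes the place of the Taylor
formula.

\begin{proposition}\label{taylor}
Let $S,V\in L^2$ be self-adjoint and let $b=\im w>0$. Put
$R_\theta=(w-S-\theta V)^{-1}$ and $R=R_0$. Then
\begin{equation}\label{first}
U_{S+V}(w)-U_S(w)=-\int_0^1E(R_\theta V)\,d\theta .
\end{equation}
If $\|V\|_\infty\le u\le b/2$, then for every $J\ge2$,
\begin{equation}\label{rem}
\Big|\Theta_{S+V}(w)-\Theta_S(w)+\sum_{j=1}^J\frac1j\im E\big((RV)^j\big)\Big|
\le2b^2(u/b)^{J-1}\|RVR\|_2^2 .
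\end{equation}
\end{proposition}

\textbf{Proof:} By the resolvent identity, $R_\theta$ is continuous in $L^2$ and
has derivative $R_\theta VR_\theta$ in $L^1$. Therefore both sides of
(\ref{first}) have the $w$-derivative $\int_0^1E(R_\theta^2V)\,d\theta$. Both
tend to zero as $w\to i\infty$, so they are equal.

If $\|V\|_\infty\le b/2$, the Neumann series turns the right side of
(\ref{first}) into $-\sum_{j\ge1}E((RV)^j)/j$. The complex conjugate of
$E((RV)^j)$ is $E((R^*V)^j)$. Change $R$ into $R^*$ one factor at a time, using
$R-R^*=-2ibRR^*$. By traciality, $\im E((RV)^j)$ is a sum of $j$ terms of the
form
\[
-b\,E\big(R^{(0)}VR^{(1)}V\cdots VR^{(j)}\big),\qquad R^{(i)}\in\{R,R^*\}.
\]
Let $j\ge3$. The operator $R^*$ is $R$ times a unitary that commutes with $R$.
Hence the first three factors have a product with $L^2$ norm $\|RVR\|_2$, and so
do the last three. The product between them has operator norm at most
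$u^{j-2}b^{3-j}$. Thus
\[
j^{-1}\big|\im E\big((RV)^j\big)\big|\le b^2(u/b)^{j-2}\|RVR\|_2^2 .
\]
Summing over $j>J$ gives (\ref{rem}). QED.

\section{Example}

In this section we deduce Theorem \ref{sharp} from Theorem \ref{main}. We start
with free semicircle variables and modify the last ones. In each of them, the
corner in which the current partial sum is near zero is replaced by a free
Poisson variable. This preserves Condition B and creates a third-order term of
constant sign.

Put $\sigma=N^{-1/2}$, and choose parameters with
\[
\sigma\le u\le\eta/14,\qquad \eta\le T\le1/4 .
\]
Let $\rho\in[1/2,1]$ be the positive root of $\rho^2+\eta\rho=1$. Put
\[
y_k=\eta+(1-k/N)\rho,\qquad k_0=\lfloor N(1-T)\rfloor .
\]
Then $k_0\ge N/2$, and $\eta\le y_k\le2T$ for $k_0<k\le N$.

We define the variables recursively, enlarging the space by free products. At
step $k$, let $Y_k$ have law $\gamma_{\sigma^2}$ and be free from everything
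constructed earlier. Let $p_k$ be the spectral projection of $S_{k-1}$ for
$[-y_k/4,y_k/4]$. Call the step \emph{active} if $k>k_0$ and
$y_k/10\le E(p_k)\le y_k$. If the step is not active, put $X_k=Y_k$. If it is
active, put
\[
X_k=Y_k-p_kY_kp_k+p_kQ_kp_k .
\]
Here $Q_k$ is free from the algebra generated by $Y_k$ and the earlier
variables. It is a centered free Poisson variable whose free cumulant of order
$j\ge2$ is $\sigma^2(u/E(p_k))^{j-2}$.

\begin{lemma}\label{ex}
These variables satisfy Condition B, $E(X_k^2)=\sigma^2$, and
$\|X_k\|_\infty\le7u$. For $2<q<\infty$,
\begin{equation}\label{norm}
\|X_k\|_q\le4\sigma+3u^{1-2/q}(T\sigma)^{2/q}.
\end{equation}
At an active step, for every resolvent $R$ of $S_{k-1}$,
\begin{equation}\label{third}
E\big((RX_k)^3\big)=\sigma^2u\,\big(E(p_kR)\big)^3/E(p_k).
\end{equation}
\end{lemma}

\textbf{Proof:} If a centered variable $Z$ is free from $\{a_1,a_2,a_3\}$, then
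\begin{equation}\label{free}
E(Za_1\cdots Za_j)=E(Z^j)E(a_1)\cdots E(a_j),\qquad j=1,2,3 .
\end{equation}
Together with $\|Y_k\|_\infty=2\sigma$, this settles the steps that are not
active.

Consider an active step and drop the index $k$. Let $a,a'$ belong to the algebra
of the earlier variables. A word in which $Y$ or $Q$ occurs exactly once has
zero expectation. Hence $E(Xa)=0$, and $E(XaXa')$ is the sum of
\begin{align*}
E\big((Y-pYp)a(Y-pYp)a'\big)&=\sigma^2\big(E(a)E(a')-E(pa)E(pa')\big),\\
E(pQp\,a\,pQp\,a')&=\sigma^2E(pa)E(pa').
\end{align*}
This proves Condition B and the formula for the variance. In $E((RX)^3)$ the
mixed terms vanish for the same reason, and $E(Y^3)=0$. So (\ref{third}) follows
from (\ref{free}).

Compression by a free projection $p$ multiplies the $j$-th free cumulant by
$E(p)^{j-1}$, when the compressed algebra carries the trace $E/E(p)$
(\cite{NS}, Theorem 14.10). In that algebra, therefore, $pQp$ is a centered free
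Poisson variable with jump $u$ and rate $\lambda=\sigma^2E(p)/u^2\le1$. Its
spectrum lies in $\{-\lambda u\}\cup[u-2u\sqrt\lambda,u+2u\sqrt\lambda]$, so
$\|pQp\|_\infty\le3u$. Also $\|pQp\|_2=\sigma E(p)\le2T\sigma$ and
$\|Y-pYp\|_\infty\le4\sigma$. The norm bounds follow by H\"older's inequality.
QED.

Put $D=\max_{k_0\le k\le N}d(\mu_{S_k},\gamma_{k/N})$. Apply (\ref{c}), with any
exponent $q'>2$, to the first $k$ variables divided by $\sqrt{k/N}$. By
(\ref{norm}),
\begin{equation}\label{D}
D\le Cq'\big(\sigma^{1-2/q'}+u^{1-2/q'}T^{2/q'}\big).
\end{equation}

\begin{proposition}\label{low}
If $D\le\eta/100$, then
\[
\pi d(\mu_{S_N},\gamma)\ge\frac u{600}\log\Big(1+\frac T\eta\Big)
-C\,\frac{D^2+u^2}\eta .
\]
\end{proposition}

\textbf{Proof:} Let $\Phi_k=\Theta_{S_k}(iy_k)$. The law of $S_{k_0}$ is
symmetric, so $\Phi_{k_0}=\pi/2=\Theta_\gamma(i\eta)$. By (\ref{easy}),
$\pi d(\mu_{S_N},\gamma)\ge\Phi_{k_0}-\Phi_N$.

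Fix $k>k_0$. Write $y=y_k$, $p=p_k$, $v=(k-1)/N$, $R=(iy-S_{k-1})^{-1}$ and
$m=E(R)$. Since $1/2\le v\le1$, the density of $\gamma_v$ on $[-y/4,y/4]$ lies
between $0.3$ and $0.46$. Consequently $0.13y\le E(p)\le0.25y$, and the step is
active.

The function $t\mapsto G_{\gamma_v}(it)=-i(\sqrt{t^2+4v}-t)/(2v)$ is
$1$-Lipschitz for $t>0$, and it equals $-i\rho$ at $t=y_{k-1}=y+\sigma^2\rho$.
By (\ref{easy}),
\[
|m+i\rho|\le\pi D/y+\sigma^2\le\pi(D+u)/y\le1 .
\]
Condition B now gives $\|RX_kR\|_2=\sigma E(RR^*)=\sigma|\im m|/y\le2\sigma/y$.
Applying (\ref{rem}) with $J=3$ and the norm bound $7u$, we obtain
\[
\Theta_{S_k}(iy)-\Theta_{S_{k-1}}(iy)
=-\frac{\sigma^2}2\im(m^2)-\frac13\im E\big((RX_k)^3\big)+O(\sigma^2u^2/y^2).
\]
The scalar Taylor formula gives
\[
\Theta_{S_{k-1}}(iy)-\Theta_{S_{k-1}}(iy_{k-1})
=-\sigma^2\im(i\rho m)+O(\sigma^4/y^2).
\]
The implied constants are absolute. Since
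$\im(m^2+2i\rho m)=\im\big((m+i\rho)^2\big)$, adding these formulas yields
\begin{equation}\label{step}
\Phi_{k-1}-\Phi_k\ge\frac13\im E\big((RX_k)^3\big)-C\sigma^2(D^2+u^2)/y^2 .
\end{equation}

We have $E(pR)=-i\zeta E(p)/y$, where $\zeta$ is an average of the numbers
$(1+i\lambda)^{-1}$ with $|\lambda|\le1/4$. Thus $\re\zeta\ge16/17$ and
$|\arg\zeta|<\pi/12$, which imply $\re(\zeta^3)\ge1/2$. By (\ref{third}),
\[
\im E\big((RX_k)^3\big)\ge\frac{\sigma^2uE(p)^2}{2y^3}\ge\frac{\sigma^2u}{200y}.
\]
Finally, comparison with integrals gives
\[
\sum_{k>k_0}\frac{\sigma^2}{y_k}\ge\log\Big(1+\frac T\eta\Big),\qquad
\sum_{k>k_0}\frac{\sigma^2}{y_k^2}\le\frac{\sigma^2}{\eta^2}+\frac1{\rho\eta}
\le\frac3\eta .
\]
It remains to sum (\ref{step}) over $k>k_0$. QED.

\textbf{Proof of Theorem \ref{sharp}:} The upper bounds follow from (\ref{c}),
because $M_q\le K^qN^{1-q/2}$, and from (\ref{a}) with $\varepsilon=K/\sqrt N$.
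For the lower bounds we take $N$ large and put $\xi_k=X_k/\sigma$.

In the bounded case choose $u=\sigma$, $\eta=\sqrt\sigma$ and $T=1/4$. Then
$\|\xi_k\|_\infty\le7$, and (\ref{D}) with $q'=\log N$ gives
$D\le C\sigma\log N$. The main term in Proposition \ref{low} has order
$\sigma\log N$, while the error is $O(\sigma^{3/2}\log^2N)$. This proves the
lower bound for $\Delta_N(\infty,K)$.

For finite $q$, let $\eta$ be either $\sigma^{(q-2)/q}$ or
$\sigma^{(q-2)/(q+1)}$. Choose $T=\eta$ and $u=\kappa\eta$, where $\kappa>0$ is
a small constant. Take $q'=q+6$ in (\ref{D}). Since $\sigma^{1-2/q'}=o(\eta)$
and $q'>8$, we get $D\le C_q\kappa^{3/4}\eta$ for large $N$, where $C_q$ depends
only on $q$. For small $\kappa$, Proposition \ref{low} gives
\[
\pi d(\mu_{S_N},\gamma)\ge\Big(\frac{\log2}{600}\,\kappa-C_q'\kappa^{3/2}\Big)\eta .
\]
Fix $\kappa=\kappa(q)$ so small that the coefficient is positive.

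For the first choice of $\eta$ we have $\eta=N^{-1/2+1/q}$, and (\ref{norm})
gives $\|\xi_k\|_q\le7$. This proves the lower bound for $\Delta_N(q,K)$. For
the second choice, note that at most $2N\eta$ steps are active. Hence
(\ref{norm}) gives
$L_q\le C_q''(\sigma^{q-2}+\eta^{q+1})=2C_q''\eta^{q+1}$, which proves the last
assertion. QED.

\section{Proof of the Main Result}

\textbf{Outline of Proof:} We connect $\gamma$ to $\mu_{S_N}$ by a path of
measures along which semicircle summands are replaced by the $X_k$, one at a
time. We follow $\Theta$ along this path. Subordination expresses the derivative
of $\Theta$ through a single replacement, evaluated at a point farther from the
real axis. To locate that point we need to know that the current measure is
close to $\gamma$, and a continuity argument provides this. A smoothing
inequality then turns the estimate for $\Theta$ into an estimate for the
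Kolmogorov distance.

Write $\mu_k=\mu_{S_k}$ and $v_k=\sigma_1^2+\dots+\sigma_k^2$. We first estimate
the effect of one summand.

\begin{lemma}\label{one}
Let $b=\im w>0$, $m=G_{\mu_{k-1}}(w)$ and $r=-\im m$. For $0<u\le b/2$,
\begin{align}
\Big|\Theta_{\mu_k}(w)-\Theta_{\mu_{k-1}}(w)+\frac{\sigma_k^2}2\im(m^2)\Big|
&\le\frac{4u\sigma_k^2r^2+\alpha_k}b+\frac{6\ell_k(u)+3\beta_k}{b^2},\label{o1}\\
|G_{\mu_k}(w)-m|&\le\frac{\sigma_k^2r+\alpha_k}{b^2}+\frac{\beta_k}{b^3}.\label{o2}
\end{align}
\end{lemma}

\textbf{Proof:} Put $S=S_{k-1}$, $X=X_k$ and $R=(w-S)^{-1}$. We have
$\|R\|_\infty\le1/b$ and $E(RR^*)=r/b$. The definitions of $\alpha_k$ and
$\beta_k$ give
\begin{gather}
|E(RX)|\le\alpha_k/b,\qquad
\big|E\big((RX)^2\big)-\sigma_k^2m^2\big|\le\beta_k/b^2,\label{d1}\\
\|RXR\|_2^2=E(XRR^*XRR^*)\le\sigma_k^2r^2/b^2+\beta_k/b^4,\label{d2}\\
\|RX\|_2^2=\|XR\|_2^2\le\sigma_k^2r/b+\beta_k/b^2.\label{d3}
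\end{gather}
With $\widetilde R=(w-S-X)^{-1}$ we have
$\widetilde R-R=RXR+RX\widetilde RXR$. Since $|E(R^2X)|\le\alpha_k/b^2$,
inequality (\ref{o2}) follows from (\ref{d3}).

Next, write $X=V+W$ with $V=X\mathbf 1_{\{|X|\le u\}}$, and put $l=\ell_k(u)$.
Then $\|W\|_2^2=l$ and $u\|W\|_1\le l$. Let $\widehat R_\theta$ be the resolvent
of $S+V+\theta W$ at $w$, where $0\le\theta\le1$. We have
\[
\big|E\big((\widehat R_\theta-R)W\big)\big|
\le\|\widehat R_\theta-\widehat R_0\|_2\|W\|_2
+\|\widehat R_0-R\|_\infty\|W\|_1\le2l/b^2 .
\]
Use (\ref{first}) to pass from $S+V$ to $S+X$, and (\ref{rem}) with $J=2$ to
pass from $S$ to $S+V$. The result is
\[
\Big|\Theta_{S+X}(w)-\Theta_S(w)+\im E(RX)+\frac12\im E\big((RV)^2\big)\Big|
\le\frac{2l}{b^2}+2ub\|RVR\|_2^2 .
\]
Moreover,
\[
\big|E\big((RV)^2\big)-E\big((RX)^2\big)\big|\le\frac{2u\|W\|_1+l}{b^2}
\le\frac{3l}{b^2},\qquad
\|RVR\|_2^2\le2\|RXR\|_2^2+\frac{2l}{b^4}.
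\]
Together with (\ref{d1}), (\ref{d2}) and $u\le b/2$, these inequalities give
(\ref{o1}). QED.

We now define the path. For $s\in[v_{k-1},v_k]$ put
\[
\mu^{s}=\frac{v_k-s}{\sigma_k^2}\,\mu_{k-1}+\frac{s-v_{k-1}}{\sigma_k^2}\,\mu_k,
\qquad \nu_s=\mu^{s}\boxplus\gamma_{1-s},
\]
where $\boxplus$ is free additive convolution. Then $\nu_0=\gamma$ and
$\nu_1=\mu_N$. In formulas that contain both $s$ and $k$, the index is
determined by $s\in[v_{k-1},v_k]$.

We use the subordination theorem for the semicircle law \cite{Bi}. For every
probability measure $\mu$, every $t\ge0$ and every $z$ in the upper half-plane,
the equation $\omega+tG_\mu(\omega)=z$ has a unique solution $\omega$ in the
upper half-plane. This solution is analytic in $z$, and
$G_{\mu\boxplus\gamma_t}(z)=G_\mu(\omega)$. For our path this reads
\begin{equation}\label{sub}
G=G_{\nu_s}(z)=G_{\mu^s}(\omega),\qquad \omega=z-(1-s)G .
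\end{equation}

\begin{lemma}\label{path}
The function $s\mapsto U_{\nu_s}(z)$ is continuously differentiable on each
interval $[v_{k-1},v_k]$, and there
\[
\frac d{ds}U_{\nu_s}(z)
=\frac{U_{\mu_k}(\omega)-U_{\mu_{k-1}}(\omega)}{\sigma_k^2}+\frac{G^2}2 .
\]
\end{lemma}

\textbf{Proof:} Let $t=1-s$. Taking imaginary parts in (\ref{sub}), we find
\[
t|G_{\mu^s}'(\omega)|\le t\int\frac{d\mu^s(\lambda)}{|\omega-\lambda|^2}
=1-\frac{\im z}{\im\omega}<1 .
\]
By the implicit function theorem and uniqueness, $\omega$ and $G$ are smooth in
$s$ on the interval. Next,
\[
U_{\nu_s}(z)=U_{\mu^s}(\omega)+tG^2/2,
\]
because both sides have the $z$-derivative $G$ and their difference tends to
zero as $z\to i\infty$. Differentiate this identity in $s$ and substitute
$\partial_s\omega=G-t\,\partial_sG$. The terms that contain $\partial_sG$
cancel, and the formula follows. QED.

The next lemma is a variant of Bai's smoothing inequality \cite{Ba}. The choice
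of its domain, and the continuity argument that follows it, are modeled on
proofs of the local semicircle law for random matrices (see \cite{EY}).

Comparison of Poisson kernels shows that, for every probability measure $\nu$,
\begin{equation}\label{harnack}
\rho_\nu(x'+iy)\le3\rho_\nu(x+iy)\qquad\text{if }|x-x'|\le y .
\end{equation}
For $z=x+iy$ and $0<\eta<1/12$, define
\[
n(z)=y\rho_\gamma(z)=\int\frac{y^2\,d\gamma(\lambda)}{(x-\lambda)^2+y^2},\qquad
\Omega=\big\{z:\ n(\max(|x|,y)+iy)\ge\eta\big\}.
\]
As a convolution of symmetric unimodal functions, $n(x+iy)$ is even in $x$ and
non-increasing in $|x|$. With (\ref{harnack}), this gives
$\{n\ge3\eta\}\subset\Omega\subset\{n\ge\eta\}$. In particular,
$y\ge\eta/\rho_\gamma(z)\ge\eta$ on $\Omega$.

\begin{lemma}\label{smooth}
Suppose that $|\Theta_\nu-\Theta_\gamma|\le\eta/12$ on $\Omega$. Then
$d(\nu,\gamma)\le25\eta$, and on $\Omega$ we have
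\[
|G_\nu|\le80,\qquad \rho_\gamma/18\le\rho_\nu\le18\rho_\gamma .
\]
\end{lemma}

\textbf{Proof:} Put $H=F_\nu-F_\gamma$ and $d=\sup|H|$. Fix a real $x_0$ and let
$z=x_0+\sqrt3\,y+iy$. The quantity $n(z)$ tends to $0$ as $y\to0$ and to $1/4$
as $y\to\infty$. We can therefore choose $y$ with $n(z)=3\eta$, and then
$z\in\Omega$. The interval $I=[x_0,x_0+2\sqrt3\,y]$ satisfies
$\gamma(I)\le4n(z)=12\eta$, so $H\ge H(x_0)-12\eta$ on $I$. The kernel in
(\ref{poisson}) gives mass $2\pi/3$ to $I$ and mass $\pi/3$ to its complement.
Hence
\[
\frac\eta{12}\ge\frac{2\pi}3\big(H(x_0)-12\eta\big)-\frac\pi3\,d .
\]
An interval to the left of $x_0$ gives the same inequality for $-H(x_0)$. Taking
the supremum over $x_0$, we obtain $d\le25\eta$. By (\ref{easy}),
$|G_\nu|\le1+25\pi\le80$ on $\Omega$.

Now let $z=x+iy\in\Omega$ with $x\ge0$; the case $x<0$ is symmetric. Since
$\max(|x-y|,y)\le\max(x,y)$, the point $z-y$ also belongs to $\Omega$. Put
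\[
P_\nu=\int_{x-y}^x\rho_\nu(x'+iy)\,dx'=\Theta_\nu(z-y)-\Theta_\nu(z).
\]
By (\ref{harnack}), $P_\nu$ is within a factor $3$ of $y\rho_\nu(z)$, and
likewise for $\gamma$. Thus $P_\gamma\ge\eta/3$, while
$|P_\nu-P_\gamma|\le\eta/6$. So $P_\nu$ is within a factor $2$ of $P_\gamma$,
and the last assertion follows. QED.

\begin{lemma}\label{boot}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let
$0<\eta<1/12$, $\max_k\sigma_k\le c_0\eta$ and $\mathcal E\le c_0\eta$. Suppose
that for all $\rho\in(0,1]$ and $y\ge\eta/\rho$ there is a continuous function
$u:[0,1]\to(0,\eta/2]$ such that, with $h=h(s)=y+(1-s)\rho$,
\begin{equation}\label{I}
\int_0^1\frac{u\rho}h\,ds+\int_0^1\frac{\ell_k(u)}{\sigma_k^2h^2}\,ds\le c_0\eta .
\end{equation}
Then $d(\mu_N,\gamma)\le25\eta$.
\end{lemma}

\textbf{Proof:} Put $\psi(s)=\sup_\Omega|\Theta_{\nu_s}-\Theta_\gamma|$, so that
$\psi(0)=0$. By Lemma \ref{path},
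$|\partial_s\Theta_{\nu_s}|\le\pi\sigma_k^{-2}+\eta^{-2}$ on $\Omega$, and hence
$\psi$ is continuous. Let $s_*$ be the largest number in $[0,1]$ such that
$\psi\le\eta/12$ on $[0,s_*]$. We will show that $\psi(s_*)\le\eta/24$. This
forces $s_*=1$, and Lemma \ref{smooth} then gives the result.

Fix $z=x+iy\in\Omega$, put $\rho=\rho_\gamma(z)$, and take the corresponding
function $u$. Let $s\le s_*$. With $G$ and $\omega$ as in (\ref{sub}), put
$b=\im\omega$, $m=G_{\mu_{k-1}}(\omega)$ and $r=-\im m$. Lemma \ref{smooth}
applies to $\nu_s$ and gives
\[
|G|\le80,\qquad|\im G|\le18\rho,\qquad b=y+(1-s)|\im G|\ge\max(y,h/18).
\]
The number $G$ is a convex combination of $m$ and $G_{\mu_k}(\omega)$. We also
have $\sigma_k\le\eta/2$, $\alpha_k\le\eta^2$, $\beta_k\le\eta^3$ and
$b\ge\eta/\rho$. Therefore (\ref{o2}) yields
\[
|G-m|\le\frac{\sigma_k^2r+\alpha_k}{b^2}+\frac{\beta_k}{b^3}\le\frac r4+2\rho .
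\]
It follows that $r\le20\rho+r/4$, so $r\le27\rho$ and $|G-m|\le9$. Consequently
\[
|G^2-m^2|\le C|G-m|\le
C\Big(\frac{\sigma_k^2\rho}{h^2}+\frac{\alpha_k}{\eta^2}+\frac{\beta_k}{\eta^3}\Big).
\]
Combine this with Lemma \ref{path} and with (\ref{o1}) at $w=\omega$, which
applies because $u\le\eta/2\le b/2$. Using $\rho\le1$ and $\sigma_k^2\le\eta$,
we get
\[
\Big|\frac d{ds}\Theta_{\nu_s}(z)\Big|\le C\left[\frac{u\rho}h
+\frac{\ell_k(u)}{\sigma_k^2h^2}+\frac{\sigma_k^2\rho}{h^2}
+\frac1{\sigma_k^2}\Big(\frac{\alpha_k}\eta+\frac{\beta_k}{\eta^2}\Big)\right],
\]
where $C$ does not depend on $c_0$.

Integrate over $[0,s_*]$. The first two terms in the bracket contribute at most
$c_0\eta$, by (\ref{I}). Since $\int_0^1\rho h^{-2}ds\le1/y\le1/\eta$, the third
contributes at most $c_0^2\eta$. The $k$-th interval has length $\sigma_k^2$, so
the last contributes at most
$\mathcal E^2/\eta+\mathcal E^3/\eta^2\le2c_0\eta$. Thus
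$\psi(s_*)\le4Cc_0\eta$, which is at most $\eta/24$ if $c_0$ is small enough.
QED.

\textbf{Proof of Theorem \ref{main}:} Put $A=3/c_0$. For each of the three
inequalities, let $\eta$ be $A$ times the expression in parentheses on its right
side. We show that $d(\mu_N,\gamma)\le25\eta$. This is trivial if $\eta\ge1/12$,
so assume that $\eta<1/12$. Since $\mathcal E\le\eta/A$, it remains to check the
hypotheses of Lemma \ref{boot} on $\sigma_k$ and $u$.

For (\ref{a}), note that $\ell(\varepsilon)\le1$, and therefore
$\sigma_k\le\varepsilon+\ell(\varepsilon)^{1/2}\le\eta/A$. Take
$u\equiv\varepsilon\le\eta/A$. Since $y\ge\eta\ge\varepsilon$, the left side of
(\ref{I}) is at most
\[
\varepsilon\log(1+1/\varepsilon)+\ell(\varepsilon)/\eta^2\le2\eta/A .
\]

For (\ref{b}) put $\delta=L_q^{1/(q+1)}$, and for (\ref{c}) put
$\delta=M_q^{1/q}$. In both cases $q\delta\le\eta/A<1$. The inequality
$\sigma_k^q\le E|X_k|^q$ gives $\sigma_k^q\le L_q$ and $\sigma_k^{q-2}\le M_q$,
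and hence $\sigma_k\le\delta$. Take
\[
u=\delta\,(y/h)^{1/(2q)} .
\]
The first integral in (\ref{I}) is at most
\[
\delta\int_y^\infty(y/h)^{1/(2q)}\,\frac{dh}h=2q\delta\le2\eta/A .
\]
For the second, we use
$\ell_k(u)\le u^{2-q}E|X_k|^q\le\delta^{2-q}(h/y)^{1/2}E|X_k|^q$. It is
therefore at most
\[
\delta^{2-q}\int_0^1\frac{E|X_k|^q}{\sigma_k^2}\,\frac{ds}{y^{1/2}h^{3/2}}
\le\delta^{2-q}\min\Big(\frac{L_q}{y^2},\frac{2M_q}{y\rho}\Big).
\]
Since $y\ge y\rho\ge\eta$, this is at most $\delta^3/\eta^2$ in case (\ref{b})
and at most $2\delta^2/\eta$ in case (\ref{c}). Both are at most
$2\delta\le\eta/A$. Hence (\ref{I}) holds, and the theorem follows. QED.

\section{Concluding Remarks}

Condition B plays two roles in the proof. As in \cite{K}, it matches the first
two terms of the expansion with those of a free semicircle variable. It also
gives the identity $\|RX_kR\|_2=\sigma_k\|R\|_2^2$. In the bulk of the spectrum
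the right side has order $\sigma_k/\im w$, while the general bound is
$\sigma_k/(\im w)^2$. This gain controls the remainder close to the real axis.

Theorem \ref{sharp} establishes optimality under Condition B. The variables of
Section 3 satisfy parts 2 and 3 of Condition A, and they satisfy part 1 for
polynomials in the earlier variables. We do not claim part 1 for polynomials
that involve later variables. For uniformly bounded variables of unit variance
that satisfy all of Condition A, the worst rate therefore lies between
$N^{-1/2}$, which occurs for free variables \cite{K2}, and $N^{-1/2}\log N$. We
do not know whether the logarithm can be removed in this smaller class.

\end{document}
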